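# Agnostic Active Learning of Linear Separators: The Exact Cost of Proper Learning, and How to Go Below It

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Beygelzimer and Langford showed that homogeneous linear separators under the uniform distribution on the sphere in $\mathbb R^d$ can be learned to excess error $\epsilon$ with roughly $d^2\ln d\,\ln\frac1\epsilon$ labels, provided the noise rate $\eta$ is below $\epsilon/(16\sqrt d)$. We determine the label complexity of this problem, up to a universal constant, at every noise rate. For learners that output a separator and are not told $\eta$, it is $\Theta\big((d+\ln\frac1\delta)(\ln\frac1\epsilon+\frac{\eta^2}{\epsilon^2})\big)$.

We then show that the term $d\eta^2/\epsilon^2$, which is the best leading term previously known and is optimal for worst-case input distributions, can be beaten on the sphere. For $\eta\le 1/4$ we reduce it by a factor of order $\min\{\sqrt d,\sqrt{\ln(\eta/\epsilon)}\}$, so that it becomes $\sqrt d\,\eta^2/\epsilon^2$ as $\epsilon\to0$. The algorithm returns either an $\epsilon$-optimal separator or a simple combination of separators that is strictly better than every single one.

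*Key words:* Active Learning, Agnostic Setting, Label Complexity, Linear Separators, Improper Learning.

## 1 Introduction

An active learner sees many unlabeled examples and pays only for the labels it requests. In the agnostic setting the labels are arbitrary. The learner must come within $\epsilon$ of $\eta$, the smallest error rate in a hypothesis class $H$, with probability $1-\delta$.

The $A^2$ algorithm of Balcan, Beygelzimer and Langford [2] showed that exponential savings in labels are possible in this setting. Their principal example is the class of homogeneous linear separators under the uniform distribution on the unit sphere in $\mathbb R^d$. By their Theorem 4.4, if $\eta<\epsilon/(16\sqrt d)$ then $A^2$ uses
$$O\left(d\left(d\ln d+\ln\tfrac1{\delta'}\right)\ln\tfrac1\epsilon\right)$$
labels, where $\delta'$ is somewhat smaller than $\delta$. We ask how many labels this problem really requires when nothing is assumed about $\eta$. Throughout, we write
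$$\kappa=2+\eta/\epsilon,\qquad \ell=\min\{d,\ln\kappa\}.$$

**Previous Work on Active Learning** Analyses based on the disagreement coefficient [10, 9] cover all noise rates, but on the sphere they lose a factor of at least $\sqrt d$. Margin-based methods avoid this loss. They were developed for the realizable case and for Tsybakov noise [3, 4], and were made computationally efficient for $\eta$ up to a constant fraction of $\epsilon$ [1]. Price and Zhou [19] give a competitive algorithm for general classes in that same range of $\eta$.

Two results define the state of the art for arbitrary $\eta$. Zhang and Chaudhuri [20, Corollary 1] output a separator after
$$O\left(\left(\kappa^2+\ln\tfrac1\epsilon\right)\left(d\ln\kappa+\ln\tfrac1\delta\right)\ln\kappa+\ln\tfrac1\epsilon\,\ln\kappa\,\ln\ln\tfrac1\epsilon\right)$$
labels. Their bound holds for every isotropic log-concave distribution, and hence, via the Gaussian, for the sphere. Hanneke [11] gives an improper learner for every class of VC dimension $d$ whose label complexity is $O\big(\frac{\eta^2}{\epsilon^2}(d+\ln\frac1\delta)\big)$ plus a lower-order term. This leading term matches lower bounds in which the input distribution is chosen adversarially [15, 6, 13].

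**Our Contributions** We prove three upper bounds. None of the algorithms needs to know $\eta$.

1. On the sphere, an $\epsilon$-optimal separator can be found with
$$O\left(\left(d+\ln\tfrac1\delta\right)\left(\ln\tfrac1\epsilon+\kappa^2\right)\right)$$
labels, with no further logarithmic factors (Theorem 4.2).
2. On the sphere, for $\eta\le1/4$, an $\epsilon$-optimal classifier can be found with
$$O\left(\left(d+\ln\tfrac1\delta\right)\ln\tfrac1\epsilon+\kappa^2\left(\frac d{\sqrt\ell}+\ln\tfrac1\delta\right)\right)$$
labels (Theorem 4.4).
3. For every VC class and every known input distribution, the VC dimension in the leading term of [11] can be replaced by a local dimension (Theorem 3.3). The local dimension is never larger, up to a constant, and on the sphere it is $O(\sqrt d)$ for $\eta\le1/4$.

The second result rests on a dichotomy. If the nearly optimal hypotheses disagree on a region of mass well above $2\eta$, then that region cannot consist of noise, and one of them can be patched to beat all of $H$. Otherwise their region of disagreement is small. For separators, Sudakov's inequality then shows that they have small metric entropy, so choosing among them is cheap.

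Several ingredients come from earlier work. Nearly optimal hypotheses disagree mostly on noise, and this has been exploited in [8, 12, 11]. In particular, [11] builds a region of mass $O(\eta)$ from such disagreements and samples it heavily, as we do in Section 3.2. Sampling in shrinking bands is due to [3], and importance weighting in active learning to [6]. Estimators built by chaining appear in [16, 5].

**Lower Bounds** Theorem 5.1 shows that the first bound is optimal among proper learners, in all four parameters at once. Improper learning is therefore cheaper on the sphere by an unbounded factor. The same theorem shows that no learner can improve on the second bound with $d/\ell$ in place of $d/\sqrt\ell$. Thus a gap of $\sqrt\ell$ remains for improper learners. As in [2], we count only labels and make no claim about running time.

**Structure of This Paper** Section 2 gives notation and an estimation subroutine. Section 3 presents and analyzes the general algorithm. Section 4 treats linear separators, Section 5 proves the lower bounds, and Section 6 concludes. Standard tools are collected in Appendix A.

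## 2 Preliminaries

Unlabeled examples are drawn i.i.d. from a distribution $D$ on $X$. On request, an oracle returns a label $y\in\{-1,1\}$, and we identify the oracle with $f(x)=\mathbf E[y\mid x]$. The error rate of a classifier is $\mathrm{err}(h)=\Pr[h(x)\ne y]$. The class $H$ has VC dimension $1\le V_H<\infty$, and $h^*\in H$ attains the *noise rate* $\eta=\min_{h\in H}\mathrm{err}(h)$. A classifier is *$\epsilon$-optimal* if its error rate is at most $\eta+\epsilon$. A learner is *proper* if its output always lies in $H$. We take $0<\epsilon,\delta<1/2$. The letters $c,C$ and the $O(\cdot)$ notation stand for universal constants.

As in [2], unlabeled data are free. We treat $D$ as known, which is automatic for the sphere. Rejection sampling then provides examples from any distribution with a bounded density with respect to $D$.

Let $\mathrm{dist}(h,h')=D(h\ne h')$. For $V\subseteq H$, let $\mathrm{DIS}(V)$ be the set of points on which some two members of $V$ differ. A set is *$\rho$-separated* if its pairwise distances exceed $\rho$. Let $P(V,\rho)$ be the largest size of a $\rho$-separated subset of $V$, and put
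$$I(V)=\int_0^\infty\sqrt{\frac{\ln P(V,\rho)}{\rho}}\;d\rho .$$

An *$\alpha$-estimate on $V$* is a function $\hat e:V\to\mathbb R$ with finitely many values such that, for some number $e_0$,
$$|\hat e(h)+e_0-\mathrm{err}(h)|\le\alpha\qquad\text{for all }h\in V.$$
A minimizer of $\hat e$ has error within $2\alpha$ of the best in $V$.

**Lemma 2.1** *Let $V\subseteq H$ have diameter $\Delta$. Let $q$ be a positive bounded probability density with respect to $D$ such that*
$$\mathbf E_D\big[\mathbf 1\{h\ne h'\}/q\big]\le A\,(\mathrm{dist}(h,h')+\tau)\qquad\text{for all }h,h'\in V.$$
*For $\alpha>0$, put $J=\lceil\log_2(2+2\Delta/\alpha)\rceil$ and $L=\ln(2^JP(V,\alpha/8)/\delta)$. Then an $\alpha$-estimate on $V$ can be computed, with probability $1-\delta$, from*
$$O\left(\frac A{\alpha^2}\left(I(V)^2+\Delta\ln\tfrac1\delta+\tau J^2L\right)+L\right)$$
*labels.*

**Proof:** If $\Delta\le\alpha$, take $\hat e=0$. Otherwise let $\rho_j=2^{-j}\Delta$, so that $\alpha/8\le\rho_J\le\alpha/2$. For $0\le j\le J$, let $N_j$ be a maximal $\rho_j$-separated subset of $V$. Then $N_0$ is a single hypothesis, whose error we call $e_0$. For $j\ge1$, each $h\in N_j$ has a parent $h'\in N_{j-1}$ within distance $2\rho_j$.

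Label $n\ge CL$ examples drawn with density $q$. For each child $h\in N_j$ with parent $h'$, the variable
$$\big(\mathbf 1\{h(x)\ne y\}-\mathbf 1\{h'(x)\ne y\}\big)/q(x)$$
has mean $\mathrm{err}(h)-\mathrm{err}(h')$ and second moment at most $A(2\rho_j+\tau)$. Estimate this mean by the median of means (Theorem A.2), with failure probability $\delta/(2^j|N_j|)$. The same sample serves all pairs, and the failure probabilities sum to at most $\delta$.

To define $\hat e(h)$, move to a member of $N_J$ within distance $\rho_J$ of $h$, and add up the estimates along its chain of parents. The first move changes the error by at most $\alpha/2$. The estimation errors total at most
$$C\sqrt{\frac An}\sum_{j=1}^J\sqrt{(\rho_j+\tau)\ln\frac{2^j|N_j|}\delta}\ \le\ C'\sqrt{\frac An}\left(I(V)+\sqrt{\Delta\ln\tfrac1\delta}+J\sqrt{\tau L}\right).$$
Here we used that $\sqrt{\rho_j\ln|N_j|}$ is at most twice the contribution of $[\rho_j/2,\rho_j]$ to $I(V)$. The stated sample size makes the total at most $\alpha/2$. ∎

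## 3 The Patch Agnostic Active Learner

Like $A^2$, the algorithm first discards hypotheses that are visibly suboptimal. It then covers most of the survivors' disagreement by $k$ disjoint cells. On the $i$th cell, a survivor $h_i$ contradicts a fixed survivor $h_0$. If $h_0$ is clearly the better of the two there, the algorithm corrects $h_i$ on that cell and stops.

---

**Algorithm 1** Patch (set $G\subseteq H$, integer $k\ge40$, coarse accuracy $\alpha$, target $\epsilon$, confidence $\delta$)

Each of steps (1), (3) and (4) is run with failure probability $\delta/3$.

**(1)** Compute an $\alpha$-estimate $\hat e$ on $G$. Set $V=\{h\in G:\hat e(h)\le\min_G\hat e+2\alpha\}$.

**(2)** Fix $h_0\in V$. For $i=1,\dots,k$, choose $h_i\in V$ so that the cell
$$R_i=\{h_i\ne h_0\}\setminus(R_1\cup\dots\cup R_{i-1})$$
has mass at least half of the supremum over all choices of $h_i\in V$. Set $R=\bigcup_iR_i$ and $W=D(R)$. If $W=0$, go to (4).

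**(3)** Label $O(k^2\ln\frac k\delta)$ examples from $D$ conditioned on $R$. Use them to estimate every
$$b_i=\mathbf E[\,y\,h_0(x)\mathbf 1_{R_i}(x)]$$
to within $W/(100k)$. If some estimate satisfies $\hat b_i>4\alpha+W/(100k)$, **return** $h_i$ with its sign reversed on $R_i$.

**(4)** Compute an $(\epsilon/2)$-estimate on $V$ and **return** a minimizer.

---

The sample size in step (3) suffices by Hoeffding's inequality. The classifier returned there follows $h_0,\dots,h_{i-1}$ when they are unanimous, and follows $h_i$ otherwise. The query densities for steps (1) and (4) are specified in each application.

**Lemma 3.1** *Every $h\in V$ satisfies $D(\{h\ne h_0\}\setminus R)\le2W/k$. Consequently, every $F\subseteq V$ with $|F|\le k/20$ has $D(\mathrm{DIS}(F))\le1.1\,W$.*

**Proof:** By the choice of $h_i$, the mass in question is at most $2D(R_i)$ for every $i$, and the smallest cell has mass at most $W/k$. The second claim follows from $\mathrm{DIS}(F)\subseteq\bigcup_{h\in F}\{h\ne h_0\}$. ∎

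### 3.1 Correctness

**Theorem 3.2** (Correctness) *Suppose $h^*\in G$. With probability $1-\delta$, one of the following holds.*

*(a) Patch returns in step (3), and its output has error strictly less than $\eta$.*

*(b) Patch returns an $\epsilon$-optimal member of $H$ in step (4), and*
$$0.98\,W\le2\eta+12\alpha k.\tag{1}$$

**Proof:** Assume that all estimates are accurate. Then $h^*\in V$, and every member of $V$ has error at most $\eta+4\alpha$.

Since $h_i=-h_0$ on $R_i$, reversing $h_i$ there lowers its error by exactly $b_i$. If the test in step (3) succeeds, then $b_i>4\alpha$, which gives (a).

Otherwise step (4) returns an $\epsilon$-optimal hypothesis, because $h^*\in V$. In this case $b_i\le4\alpha+W/(50k)$ for all $i$. On the other hand,
$$\sum_ib_i=W-2\Pr[x\in R,\ h_0(x)\ne y]\ \ge\ W-2\eta-8\alpha .$$
Comparing the two bounds gives (1). ∎

### 3.2 Fall-back Analysis

For an arbitrary class, the leading term of the label complexity depends only on sets of hypotheses with a small region of disagreement. Let $P_t(\rho)$ be the largest size of a $\rho$-separated set $F\subseteq H$ with $D(\mathrm{DIS}(F))\le t$. Define the *local dimension*
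$$\dim(t)=\frac1t\left(\int_0^t\sqrt{\frac{\ln P_t(\rho)}\rho}\;d\rho\right)^2 .$$
Such a set $F$ is $(\rho/t)$-separated under $D$ conditioned on $\mathrm{DIS}(F)$. Haussler's bound (Theorem A.1) therefore gives $P_t(\rho)\le(Ct/\rho)^{V_H}$, and so $\dim(t)=O(V_H)$.

**Theorem 3.3** *Run Patch with $G=H$, $k=40\lceil\epsilon^{-1/3}\rceil$ and $\alpha=\epsilon^{2/3}$. For every $D$ and every oracle with $\eta>0$, with probability $1-\delta$ it returns an $\epsilon$-optimal classifier after*
$$O\left(\frac{\eta^2}{\epsilon^2}\left(\dim(3\eta)+\ln\tfrac1\delta\right)\right)+o(\epsilon^{-2})$$
*labels, as $\epsilon\to0$ with $V_H$, $\eta$ and $\delta$ fixed.*

**Proof:** Work on the event of Theorem 3.2. In step (1) take $q=1$, so that $A=1$ and $\tau=0$. Since $I(H)^2=O(V_H)$, steps (1) and (3) use $o(\epsilon^{-2})$ labels.

Suppose step (4) is reached. Since $\alpha k\to0$, inequality (1) gives $1.1W\le3\eta$ for small $\epsilon$. By Lemma 3.1, the diameter of $V$ is at most $1.1W$. If $W=0$, no more labels are needed. Otherwise take $q=\frac12(1+\mathbf 1_R/W)$. Then $1/q\le2W$ on $R$ and $1/q=2$ elsewhere. By Lemma 3.1, the hypothesis of Lemma 2.1 holds with $A=2W$ and $\tau=4/k$. The terms involving $L$ are $o(\epsilon^{-2})$.

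It remains to bound $I(V)$. Fix $\rho_0\in(0,1)$. For small $\epsilon$ we have $k/20\ge(C/\rho_0)^{V_H}\ge P(H,\rho_0)$. Lemma 3.1 then gives $P(V,\rho)\le P_{3\eta}(\rho)$ for all $\rho\ge\rho_0$. The part of $I(V)$ below $\rho_0$ is at most $\int_0^{\rho_0}\sqrt{V_H\ln(C/\rho)/\rho}\,d\rho$, which tends to $0$ with $\rho_0$. Hence $I(V)^2\le3\eta\dim(3\eta)+o(1)$, and Lemma 2.1 gives the bound. ∎

**Note:** The leading term here is never worse than that of [11], up to a constant. That paper has a better lower-order term and does not assume that $D$ is known.

## 4 Active Learning Speedups

From now on $d\ge2$, $D$ is uniform on the unit sphere in $\mathbb R^d$, and $H$ consists of the separators $h_w(x)=\mathrm{sign}(w\cdot x)$ for unit vectors $w$. We identify $w$ with $h_w$ and write $h^*=h_{w^*}$. The distance between two separators is their angle divided by $\pi$. Define the ball and the band
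$$B(w,r)=\{u:\mathrm{dist}(u,w)\le r\},\qquad S(w,b)=\{x:\sqrt d\,|w\cdot x|\le b\}.$$
Set $K=11$. By Lemma A.4(b),
$$\mathrm{dist}(u,w)\le s\quad\Longrightarrow\quad D\big(\{h_u\ne h_w\}\setminus S(w,Ks)\big)\le s/100.\tag{2}$$

### 4.1 Localization

We first find a ball of radius $O(\eta+\epsilon)$ that contains $w^*$, by a variant of margin-based learning [3]. A plain union bound over the rounds would cost a factor $\ln\ln\frac1\epsilon$. To avoid it, we check each sample before labeling it. A round can then fail only through noise, and the failure probabilities form a geometric series.

**Lemma 4.1** *With $O\big((d+\ln\frac1\delta)\ln\frac1\epsilon\big)$ labels, and without knowing $\eta$, one can find $w$ and $r\in[\epsilon,1]$ such that, with probability $1-\delta$, $w^*\in B(w,r)$ and $r\le C(\eta+\epsilon)$.*

**Proof:** Put $\eta'=\eta+\epsilon$, $a=1/(10K)$, $T=\lceil\log_2\frac1\epsilon\rceil$ and $r_j=2^{-j}$. Let $n$ be a sufficiently large multiple of $d+\ln\frac1\delta$. Among $n$ independent events of probability at most $p\le1$, at least $an$ occur with probability at most $2^np^{an}$. With $p_0=4^{-1/a}$,
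$$\sum_{i\ge0}2^n(2^{-i}p_0)^{an}\le2\cdot2^{-n}\le\delta/6.\tag{3}$$

*Finding $w$.* Start from any $w_0$. In round $j=0,\dots,T-1$, let $S=S(w_j,Kr_j)$. By Lemma A.4(a), $r_j/4\le D(S)\le Kr_j$. Draw $n$ points from $D$ conditioned on $S$, and give each the weight $D(S)/n$. Call the sample *balanced* if, for all $u,u'$, the total weight in $\{h_u\ne h_{u'}\}$ is within $r_j/100$ of $D(\{h_u\ne h_{u'}\}\cap S)$. These sets have VC dimension $O(d)$, so the sample is balanced with probability at least $1/2$. Redraw until it is balanced, and only then request its labels. Let $w_{j+1}$ minimize the empirical error over $B(w_j,r_j)$. Finally put $w=w_T$.

Suppose that $w^*\in B(w_j,r_j)$ and that $w^*$ errs on fewer than $an$ sample points. Then $w^*$ and $w_{j+1}$ each err on weight at most $r_j/10$, so they disagree on weight at most $r_j/5$. By balance and (2),
$$\mathrm{dist}(w_{j+1},w^*)\le r_j/5+3r_j/100\le r_{j+1}.$$

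Before conditioning on balance, $w^*$ errs on each point independently with probability at most $4\eta/r_j$. The conditioning at most doubles the probability of any event. Let $C_1=4/p_0$. By (3), with probability $1-\delta/3$, $w^*$ makes fewer than $an$ errors in every round with $r_j\ge C_1\eta'$.

On this event, $w^*\in B(w_j,r_j)$ for the first $j$ with $r_j<C_1\eta'$, and this $j$ is at most $T$. The remaining rounds move the center by at most $2r_j$ in total. Thus $\mathrm{dist}(w,w^*)\le3C_1\eta'$, and $\mathrm{err}(h_w)\le4C_1\eta'$.

*Finding $r$.* For each $s\in\{r_0,\dots,r_T\}$, label $n$ fresh points from $D$ conditioned on $S(w,Ks)$. Flag $s$ if $h_w$ errs on at least $an$ of them. Let $r$ be the maximum of $\epsilon$ and all flagged values.

The conditional error of $h_w$ at scale $s$ is at most $16C_1\eta'/s$. By (3), with probability $1-\delta/6$ no $s\ge16C_1\eta'/p_0$ is flagged. This gives $r\le C\eta'$.

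If $\mathrm{dist}(w,w^*)\le\epsilon$, we are done. Otherwise consider the single scale $s$ with $s/2<\mathrm{dist}(w,w^*)\le s$. Since $w^*$ is optimal, $h_w$ errs with conditional probability at least $1/2$ on $\{h_w\ne h_{w^*}\}$. By (2), its conditional error on $S(w,Ks)$ is therefore at least $(s/4-s/100)/(Ks)\ge2a$. By Hoeffding's inequality, $s$ is flagged with probability $1-\delta/3$, and then $r\ge\mathrm{dist}(w,w^*)$. ∎

### 4.2 Learning a Linear Separator

Inside $B(w,r)$ we query with a heavy-tailed density in place of a band:
$$q(x)=\frac1{Z\,\omega(x)},\qquad \omega(x)=1+\frac{d(w\cdot x)^2}{r^2},\qquad Z=\mathbf E_D[1/\omega].$$
By Lemma A.4(a), $Z\le\int_0^1D(S(w,r/\sqrt t))\,dt\le2r$. By Lemma A.4(c), for all $u,u'\in B(w,r)$,
$$\mathbf E_D\big[\mathbf 1\{h_u\ne h_{u'}\}/q\big]\le400\,r\,\mathrm{dist}(u,u').$$
Apply Lemma 2.1 with $A=400r$ and $\tau=0$, and bound $L$ by Lemma A.4(d). For any $V\subseteq B(w,r)$ and $\alpha\le r$, an $\alpha$-estimate on $V$ then costs
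$$O\left(\frac{r\,I(V)^2}{\alpha^2}+\frac{r^2}{\alpha^2}\ln\frac1\delta+d\ln\frac{2r}\alpha\right)\tag{4}$$
labels. Lemma A.4(d) also gives $I(V)^2=O(rd)$, so (4) is always at most
$$O\left(\frac{r^2}{\alpha^2}\left(d+\ln\tfrac1\delta\right)\right).\tag{5}$$

**Theorem 4.2** *There is a proper learner that, for every oracle, with probability $1-\delta$ returns an $\epsilon$-optimal separator after*
$$O\left(\left(d+\ln\tfrac1\delta\right)\left(\ln\tfrac1\epsilon+\kappa^2\right)\right)$$
*labels.*

**Proof:** Apply Lemma 4.1, and then minimize an $(\epsilon/2)$-estimate on $B(w,r)$, each with failure probability $\delta/2$. Since $r/\epsilon=O(\kappa)$, the bound follows from (5). ∎

### 4.3 Going Below $d\eta^2/\epsilon^2$

A ball of radius $t$ contains $e^{\Omega(d)}$ separators at pairwise distance $\Omega(t)$. A set whose *region of disagreement* has mass $t$ obeys a packing bound that does not depend on $d$.

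**Lemma 4.3** *Let $F=\{u_1,\dots,u_M\}$ be $\rho$-separated, and suppose $t=D(\mathrm{DIS}(F))\le3/4$. Then $\ln M\le Ct^2/\rho^2$.*

**Proof:** Assume $M\ge2$, so $t>0$. Separators depend only on the direction of $x$, so we may take $x$ to be a standard Gaussian vector. We have $\|u_i-u_j\|\ge2\rho$ for $i\ne j$.

Suppose first that $t>1/4$, and let $Y=\max_iu_i\cdot x$. By symmetry, $\Pr[Y<0]=(1-t)/2\ge1/8$. Since $\mathrm{Var}\,Y\le1$ by Theorem A.3, Chebyshev's inequality gives $\mathbf EY\le\sqrt8\le12t$. Sudakov's inequality (Theorem A.3) now gives the claim.

Suppose next that $t\le1/4$. Every $u_i$ makes an angle of at most $\pi t\le\pi/4$ with $u_1$. Put $v_i=u_i/(u_i\cdot u_1)-u_1$. Then $v_i\perp u_1$ and $\|v_i\|\le\tan(\pi t)\le4t$. Projection onto the unit ball is a contraction, so $\|v_i-v_j\|\ge\|u_i-u_j\|\ge2\rho$.

Let $Y=\max_iv_i\cdot x$. This variable is independent of $u_1\cdot x$ and has variance at most $16t^2$. Moreover, $x\in\mathrm{DIS}(F)$ whenever $-Y<u_1\cdot x<0$. If $\mathbf EY\ge16t$, then $\Pr[Y\ge8t]\ge3/4$, and hence
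$$t\ \ge\ \tfrac34\Pr[-8t<u_1\cdot x<0]\ \ge\ \tfrac34\cdot0.23\cdot8t\ >\ t .$$
The middle step uses $8t\le2$ and the concavity of the normal distribution function on $[0,2]$. This contradiction shows that $\mathbf EY<16t$, and Sudakov's inequality applies again. ∎

**Theorem 4.4** *There is a learner that, for every oracle, with probability $1-\delta$ returns either an $\epsilon$-optimal separator or a combination of $O(\kappa^{1/4})$ separators with error less than $\eta$. On the same event, it obeys the label bound of Theorem 4.2, and if $\eta\le1/4$ it uses only*
$$O\left(\left(d+\ln\tfrac1\delta\right)\ln\tfrac1\epsilon+\kappa^2\left(\frac d{\sqrt\ell}+\ln\tfrac1\delta\right)\right)$$
*labels, where $\ell=\min\{d,\ln\kappa\}$.*

**Proof:** Apply Lemma 4.1. Then run Patch with
$$G=B(w,r),\qquad k=40\lceil(r/\epsilon)^{1/4}\rceil,\qquad \alpha=r/(100k),$$
using the density of Section 4.2 in steps (1) and (4). Give each of the two parts failure probability $\delta/2$, and assume both succeed. The claim about the output is Theorem 3.2.

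We have $k^2=O(\sqrt\kappa)$. By (5), steps (1) and (3) cost $O\big(\sqrt\kappa\,(d+\ln\frac\kappa\delta)\big)$ labels, which is within both bounds. By (5) again, step (4) is always within the bound of Theorem 4.2. If $r/\epsilon\le\sqrt\kappa$, it costs $O\big(\kappa(d+\ln\frac1\delta)\big)$, which is also within the new bound. So assume that step (4) is reached, that $r/\epsilon>\sqrt\kappa$, and that $\eta\le1/4$.

Let $M=k/20$ and $\ell'=\min\{d,\ln M\}$. Then $\ell'\ge\ell/8$. Inequality (1) reads $0.98W\le2\eta+0.12r$. Therefore $1.1W\le3/4$ and $W=O(\eta+\epsilon)$. By Lemmas 3.1 and 4.3, there is a number $\Lambda=C(\eta+\epsilon)\ge r$ such that
$$\ln|F|<\Lambda^2/\rho^2\quad\text{for every }\rho\text{-separated }F\subseteq V\text{ with }|F|\le M.\tag{6}$$

Put $\rho_*=\Lambda/\sqrt{\ell'}$. For $\rho\ge\rho_*$ we have $\Lambda^2/\rho^2\le\ln M$, so (6) rules out a $\rho$-separated subset of size $M$. Hence (6) applies to all $\rho$-separated subsets, and
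$$\ln P(V,\rho)\le\Lambda^2/\rho^2\qquad(\rho\ge\rho_*).$$
In particular, $V$ is covered by at most $e^{\ell'}\le e^d$ balls of radius $\rho_*$. Applying Lemma A.4(d) in each ball gives
$$\ln P(V,\rho)\le d\ln(C\rho_*/\rho)\qquad(\rho<\rho_*).$$
Integrating the two bounds,
$$I(V)\le\frac{2\Lambda}{\sqrt{\rho_*}}+O\big(\sqrt{d\rho_*}\big),\qquad\text{so}\qquad I(V)^2=O\left(\Lambda\sqrt{\ell'}+\frac{\Lambda d}{\sqrt{\ell'}}\right)=O\left(\frac{\Lambda d}{\sqrt\ell}\right).$$
Substitute this into (4) with accuracy $\epsilon/2$. Step (4) costs $O\big(\kappa^2(d/\sqrt\ell+\ln\frac1\delta)+d\ln\kappa\big)$ labels, and the last term is absorbed by the first. ∎

**Note:** The same integration, with $\Lambda=Ct$ and $\rho_*=\Lambda/\sqrt d$, shows that $\dim(t)=O(\sqrt d)$ for $t\le3/4$. Also, if the Bayes classifier is a separator, then no classifier has error below $\eta$. In that case Theorem 4.4 achieves its bound with a separator as output.

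## 5 Lower Bounds

Call a learner *correct* if, for every oracle, it returns an $\epsilon$-optimal classifier with probability $1-\delta$. In this section $\eta$ denotes an upper bound on the noise rate, and $\kappa$ and $\ell$ are defined from it.

**Theorem 5.1** *There is a universal $c>0$ such that the following holds for all $d\ge2$, all $\epsilon,\delta\le c$ and all $\eta\in[0,1/2]$. Suppose that a correct learner uses at most $m$ labels, with probability $1-\delta$, on every oracle of noise rate at most $\eta$. Then*
$$m\ge c\left(\left(d+\ln\tfrac1\delta\right)\ln\tfrac1\epsilon+\kappa^2\left(\frac d\ell+\ln\tfrac1\delta\right)\right).$$
*If the learner is proper, then*
$$m\ge c\left(d+\ln\tfrac1\delta\right)\left(\ln\tfrac1\epsilon+\kappa^2\right).$$

We use a standard testing argument.

**Lemma 5.2** *Let $f_1,\dots,f_N$, with $N\ge2$, be oracles of noise rate at most $\eta$. Suppose that at each $x$ their values either all coincide, or all lie in $[-3/4,3/4]$ and within $2\gamma$ of each other. Suppose also that no possible output of the learner is $\epsilon$-optimal for two of them. Then $m=\Omega\big(\gamma^{-2}\ln\frac N\delta\big)$.*

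**Proof:** Stop the learner if it asks for more than $m$ labels. Let $\mathbf P_i$ be the law of its run under $f_i$, and let $E_i$ be the event that it finishes with an output that is $\epsilon$-optimal for $f_i$. These events are disjoint, and $\mathbf P_i(E_i)\ge1-2\delta$. So some $i\ne1$ has $\mathbf P_1(E_i)\le2\delta/(N-1)\le4\delta/N$. Each label contributes $O(\gamma^2)$ to the Kullback–Leibler divergence. The chain rule and the data-processing inequality give
$$Cm\gamma^2\ \ge\ \mathrm{KL}(\mathbf P_i\,\|\,\mathbf P_1)\ \ge\ (1-2\delta)\ln\frac N{4\delta}-\ln2 .\qquad∎$$

**Proof of Theorem 5.1:** It suffices to prove each term separately. Fix a unit vector $e$.

*The term $d\ln\frac1\epsilon$.* This is the counting argument of [17]. By Lemma A.4(d), there is a $2\epsilon$-separated set of at least $(c'/\epsilon)^{d-1}$ separators. Choose a noise-free target uniformly from it. Once the unlabeled data and the learner's coins are fixed, $m$ labels allow at most $2^m$ outputs, and each output is $\epsilon$-optimal for at most one target. Hence $2^m\ge(1-2\delta)(c'/\epsilon)^{d-1}$.

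*The term $\ln\frac1\delta\ln\frac1\epsilon$.* Let $s_j=10\epsilon(100K)^j$ for $0\le j<T$, where $T=\Omega(\ln\frac1\epsilon)$ is chosen so that all $s_j\le1/2$. Pick $u_j$ at distance $s_j$ from $e$, and let
$$Q_j=\{h_{u_j}\ne h_e\}\cap\big(S(e,Ks_j)\setminus S(e,s_j/100)\big).$$
These sets are disjoint. By (2) and Lemma A.4(a), $D(Q_j)\ge0.98s_j$. Let $f_j$ equal $-h_e/2$ on $Q_j$ and $h_e$ elsewhere. Under $f_j$,
$$\mathrm{err}(h_e)-\mathrm{err}(h_{u_j})\ge0.49s_j-0.02s_j>2\epsilon ,$$
so no classifier within distance $\epsilon$ of $h_e$ is $\epsilon$-optimal for $f_j$.

Under the noise-free oracle $h_e$, with probability at least $1/2$ the learner uses at most $m$ labels and outputs a classifier within $\epsilon$ of $h_e$. In each such run, at least half of the sets $Q_j$ receive at most $2m/T$ queries. So for some $j$, with probability at least $1/4$, the output is within $\epsilon$ of $h_e$ and $Q_j$ receives at most $2m/T$ queries. Under $f_j$, each query in $Q_j$ returns the label of $h_e$ with probability $1/4$. The same event therefore has probability at least $4^{-1-2m/T}$ under $f_j$. By correctness this is at most $\delta$, so $m=\Omega(T\ln\frac1\delta)$.

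If $\kappa$ is bounded by a constant, these two terms prove the theorem. Assume from now on that $\kappa$ is large. Then every $\gamma$ chosen below is at most $1/4$.

*The term $\kappa^2\ln\frac1\delta$.* Following [15], take $u_1,u_2$ at distance $\eta$, and put $\gamma=3\epsilon/\eta$. Let $f_i=\gamma h_{u_i}$ where the two separators disagree, and $f_i=h_{u_i}$ elsewhere. Both noise rates are at most $\eta$. For any classifier, the two excess errors sum to at least $\gamma\eta>2\epsilon$. Lemma 5.2 applies.

For the last two terms we use a ring of separators. The unit sphere of $e^\perp$ contains $N\ge2$ points $p$ at pairwise Euclidean distance at least $1/2$, with $\ln N=\Omega(d)$. For $0<s\le1/2$, let $U_s$ consist of the corresponding vectors $\cos(\pi s)e+\sin(\pi s)p$. They lie at distance $s$ from $e$, and at distance at least $\sin(\pi s)/(2\pi)\ge s/4$ from each other.

*The term $\kappa^2d/\ln\kappa$.* Let $S=S(e,\eta)$ and $s=\eta/(C\sqrt{\ln\kappa})$. For $C$ large, Lemma A.4(b) shows that each $u\in U_s$ disagrees with $e$ outside $S$ on mass at most $\epsilon$. Put $\gamma=40\epsilon/s$. Let $f_u=\gamma h_u$ on $S$ and $f_u=h_e$ elsewhere. Its noise rate is at most $\eta/2+\epsilon\le\eta$.

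Under $f_u$, the error of $h_u$ exceeds the Bayes error by at most $\epsilon$. Every $\epsilon$-optimal classifier $h$ therefore satisfies
$$D(\{h\ne h_u\}\cap S)\le2\epsilon/\gamma=s/20 .$$
Distinct members of $U_s$ disagree inside $S$ on mass at least $s/4-2\epsilon>s/10$. So Lemma 5.2 gives $m=\Omega(\kappa^2d/\ln\kappa)$. Since $d/\ell\le1+d/\ln\kappa$, the first bound of the theorem is proved.

*The term $\kappa^2d$ for proper learners.* We bias the labels against $e$ near its boundary, which makes a whole ring of separators optimal. Let $b=\eta/(4K)$, $S_1=S(e,b)$ and $S_2=S(e,2Kb)$. Define
$$f_0=\begin{cases}-h_e/2&\text{on }S_1,\\ h_e/2&\text{on }S_2\setminus S_1,\\ h_e&\text{elsewhere.}\end{cases}$$
By rotational symmetry about $e$, the difference
$$\varphi(s)=\mathrm{err}_{f_0}(h_u)-\mathrm{err}_{f_0}(h_e)=\mathbf E_D\big[f_0h_e\mathbf 1\{h_u\ne h_e\}\big]$$
is a continuous function of $s=\mathrm{dist}(u,e)\in[0,1]$ alone. It satisfies $\varphi(s)\ge-s/2$ and $\varphi(s)\ge s/2-b$. By (2),
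$$\varphi(b/K)\le(-0.495+0.01)\,b/K\le-0.4\,b/K .$$
Hence a minimizer $s_0$ of $\varphi$ satisfies $0.8\,b/K\le s_0\le2b$.

Put $\gamma=10\epsilon/s_0$, and for $u\in U_{s_0}$ let $f_u=f_0+\gamma h_u\mathbf 1_{S_2}$. Its noise rate is at most $D(S_2)\le\eta$. Since $h_u$ is optimal in $H$ under $f_0$, every $h\in H$ satisfies
$$\mathrm{err}_{f_u}(h)-\mathrm{err}_{f_u}(h_u)\ \ge\ \gamma\,D(\{h\ne h_u\}\cap S_2).$$
An $\epsilon$-optimal separator thus disagrees with $h_u$ inside $S_2$ on mass at most $s_0/10$. By (2), distinct members of $U_{s_0}$ disagree inside $S_2$ on mass at least $s_0/4-s_0/50>s_0/5$. Lemma 5.2 gives $m=\Omega(\kappa^2d)$. ∎

**Note:** Only the term $\ln\frac1\delta\ln\frac1\epsilon$ used correctness on oracles with noise rate above $\eta$. All other terms hold even for learners that are told $\eta$.

## 6 Conclusions, Discussion and Open Questions

Theorems 4.2 and 5.1 settle, up to a universal constant, the label complexity of the problem in Theorem 4.4 of [2]. Theorem 4.4 shows that much of this cost comes from insisting on a separator as output. For fixed $\delta$, fixed $0<\eta\le1/4$ and $\epsilon\to0$, proper learning takes $\Theta(d\eta^2/\epsilon^2)$ labels, while $O(\sqrt d\,\eta^2/\epsilon^2)$ suffice without that restriction.

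Some restriction on $\eta$ is necessary for this gain. At $\eta=1/2$, Lemma 5.2 applied to the oracles $20\epsilon\,h_u$, $u\in U_{1/2}$, gives a lower bound of $\Omega(d/\epsilon^2)$ for all learners.

**Open Questions** We have not determined the label complexity of improper learning. For constant $\delta$, the coefficient of $\kappa^2$ lies between $d/\ell$ and $d/\sqrt\ell$. As $\epsilon\to0$, this is the range from $1$ to $\sqrt d$. It would also be useful to know which other classes and distributions have local dimension much smaller than their VC dimension, since Theorem 3.3 improves the leading term for each of them.

## A Standard Results

**Theorem A.1** *Consider a class of VC dimension $v\ge1$ and any distribution. For $0<\rho\le1$, a $\rho$-separated subset has at most $(C/\rho)^v$ members [14]. For $0<\alpha<1/2$, a sample of size $O\big(\alpha^{-2}(v\ln\frac1\alpha+\ln\frac1\delta)\big)$ has, with probability $1-\delta$, all empirical frequencies within $\alpha$ of the true probabilities [2, Theorem A.1].*

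**Theorem A.2** (Median of means [18]) *Given $n\ge C\ln\frac1\delta$ i.i.d. real variables of variance at most $\sigma^2$, the median of the averages of $\Theta(\ln\frac1\delta)$ equal blocks is within $C\sigma\sqrt{\ln(1/\delta)/n}$ of the mean, with probability $1-\delta$.*

**Theorem A.3** (Gaussian Poincaré and Sudakov inequalities [7]) *Let $x$ be a standard Gaussian vector and $Y=\max_{i\le M}v_i\cdot x$. Then $\mathrm{Var}\,Y\le\max_i\|v_i\|^2$. If $\|v_i-v_j\|\ge\rho$ for all $i\ne j$, then $\mathbf EY\ge c\rho\sqrt{\ln M}$.*

**Lemma A.4** *In the setting of Section 4:*

*(a) $\min\{b,1\}/4\le D(S(w,b))\le b$ for all $b>0$.*

*(b) If $\mathrm{dist}(u,w)\le s$, then $D(\{h_u\ne h_w\}\setminus S(w,ts))\le s\,e^{1-t^2/(2\pi^2)}$ for all $t>0$.*

*(c) If $u,u'\in B(w,r)$, then $\mathbf E_D\big[d(w\cdot x)^2\,\mathbf 1\{h_u\ne h_{u'}\}\big]\le178\,r^2\,\mathrm{dist}(u,u')$.*

*(d) $P(B(w,r),\rho)\le(Cr/\rho)^d$ for $\rho\le2r$, and $P(H,\rho)\ge(c/\rho)^{d-1}$.*

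**Proof:** Part (a) follows from Lemma A.2 of [2], and (d) is the usual comparison of volumes.

For (b) and (c), take a plane containing the two separators being compared. Write the projection of $x$ onto it as $\lambda z$, where $\lambda\ge0$ and $z$ is a unit vector. Whether the two separators disagree depends only on $z$. The length $\lambda$ is independent of $z$, and $\Pr[\lambda^2>a]=(1-a)^{(d-2)/2}$ for $0\le a<1$. Hence $\Pr[\lambda^2>a]\le e^{1-ad/2}$ for all $a\ge0$.

In (b), disagreement implies $|w\cdot x|\le\pi s\lambda$. A point of disagreement outside $S(w,ts)$ therefore has $\lambda^2>t^2/(\pi^2d)$, which proves the claim.

In (c), disagreement implies that some $u''$ on the shorter arc from $u$ to $u'$ is orthogonal to $z$, and hence to $x$. This $u''$ is determined by $z$ and satisfies $\|w-u''\|\le3\pi r$. Given $z$, the second-moment matrix of $x$ has eigenvalue $2/d$ along $z$ and at most $1/d$ in the orthogonal directions. Thus
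$$\mathbf E[d(w\cdot x)^2\mid z]=\mathbf E[d((w-u'')\cdot x)^2\mid z]\le18\pi^2r^2\le178\,r^2 .$$
Integrating over the directions $z$ of disagreement completes the proof. ∎
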